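\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\oX}{\overline{\mathbf{X}}}
\newcommand{\oY}{\overline{\mathbf{Y}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rms}[1]{\|#1\|_{\mathbb{E}}}
\newcommand{\Cons}{\operatorname{Consensus}}

\title{One Invariance Lemma For Decentralized Gradient-Type Methods\\ With Polyak-{\L}ojasiewicz Condition}
\author{Claude}
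\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the convergence theorem of Kuruzov, Alkousa, Stonyakin and Gasnikov for decentralized gradient descent over time-varying networks under the Polyak-{\L}ojasiewicz condition (PL-condition). In the first part, we show that one step of the method preserves a pair of inequalities. The deterministic and stochastic forms of the theorem follow at once, with the same number of iterations and the same or better accuracy. In the second part, we apply the same lemma to both loops of their method for saddle-point problems. Some constants in the original statements have to be corrected; for minimization, this concerns only the constant under the logarithm in the number of communication rounds. Finally, we give quadratic examples on which the original constants fail.
\end{abstract}

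\section{Introduction}

We consider $n$ nodes of a time-varying network that jointly solve
\begin{equation}\label{min}
\min_{x\in\R^d}\Big\{f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big\}.
\end{equation}
Node $i$ knows only $f_i$, which need not be convex, and $f$ satisfies the PL-condition \cite{polyak,karimi}. The local copies $x_i$ of the variable form the rows of a matrix $\X\in\R^{n\times d}$, and we put
\[
F(\X)=\sum_{i=1}^n f_i(x_i),\qquad \C=\{\X\mid x_1=\dots=x_n\}.
\]
Then \eqref{min} amounts to minimizing $F$ on $\C$, with optimal value $F^*=nf^*$. A bar denotes the orthogonal projection onto $\C$, so every row of $\oX$ equals $\overline x=\frac1n\sum_i x_i$. We write $\X^\perp=\X-\oX$.

We also consider the saddle-point problem
\begin{equation}\label{sp}
\min_{x\in\R^{d_x}}\max_{y\in\R^{d_y}}\Big\{\phi(x,y):=\frac1n\sum_{i=1}^n\phi_i(x,y)\Big\},
\end{equation}
for which we put $\Phi(\X,\Y)=\sum_i\phi_i(x_i,y_i)$.

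Kuruzov, Alkousa, Stonyakin and Gasnikov \cite{kasg} analyze methods that follow each inexact gradient step by $T$ rounds of averaging. Their main result, Theorem~3.1 and its stochastic form Theorem~3.4, gives linear convergence for \eqref{min} up to a level set by the gradient error, with a logarithmic $T$. Their Theorems~4.2 and~4.5 extend it to \eqref{sp}. Our aim is to obtain all four from one elementary lemma.

\subsection{Related works}

Several averaging rounds per gradient step are used in NEAR-DGD \cite{berahas} and, over time-varying networks, by Rogozin et al.\ \cite{rogozin}. Decentralized methods under the PL-condition have also been studied with compression \cite{hashemi}, with uniformly bounded differences between local gradients \cite{yuan}, and with gradient tracking \cite{xin,bai}. These results concern other methods or other assumptions. We know of no proof of the theorems of \cite{kasg} besides the original one.

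That proof first derives a rate for the function values and then substitutes it into an estimate of the consensus error. For random gradients the argument is repeated: the error is split into a conditional bias and a noise, the two are estimated separately, and the analysis of biased SGD from \cite{stich} is applied. Two more bias and noise estimates are needed for \eqref{sp}.

We take from \cite{rogozin,kasg} the view of the consensus error as a gradient error, controlled by induction. The descent inequality \eqref{descent} is standard; see \cite[Section~2.1]{skp}. Lemmas~\ref{qg} and~\ref{danskin} are also known. The first is in \cite{karimi}, and we prove it by Ioffe's error bound argument, as presented in \cite[Lemma~2.5]{dil}. The second adapts lemmas of \cite{nouiehed,yang}. Both facts are quoted in \cite{kasg}; we prove them in the appendices to keep the paper self-contained.

\subsection{Our contributions}

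\begin{itemize}
\item We prove the deterministic and stochastic theorems for \eqref{min} together (Theorem~\ref{main}). At the step size of \cite{kasg}, both one-step estimates hold for every realization of the gradient error, so only its second moment matters. This removes all the bias and noise decompositions and the SGD lemma, that is, Lemmas~3.2, 3.3, 4.3, 4.4 and the five appendices of \cite{kasg}. The consensus error is controlled by an invariant set, without the convergence rate. In the stochastic accuracy, the factor $18$ becomes $2$.
\item We derive the saddle-point theorems, with corrected constants, by applying the same lemma twice (Theorem~\ref{mainsp}).
\item We show that Theorems~3.1 and~3.4 of \cite{kasg} are false with the printed value of the constant $D$ in $T=\tau\lceil\frac1{2\lambda}\log\frac D{\delta'}\rceil$. Theorem~\ref{main} corrects $D$, and the new coefficient is the smallest possible (Example~\ref{ex1}).
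\end{itemize}

\section{Fundamentals and Assumptions}

We use $\|\cdot\|$ for the Euclidean and Frobenius norms. For a random matrix or number $\A$, let $\rms{\A}=(\E\|\A\|^2)^{1/2}$. This norm equals $\|\A\|$ when $\A$ is not random.

\begin{assumption}[Lipschitz smoothness]\label{smooth}
Each $\nabla f_i$ is $L_i$-Lipschitz. We put $L_l=\max_i L_i$ and $L_g=\frac1n\sum_i L_i$.
\end{assumption}

\begin{assumption}[PL-condition]\label{pl}
The value $f^*=\inf f$ is finite, and for some $\mu>0$ we have $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$ for all $x$.
\end{assumption}

We always take the PL constant to be at most the smoothness constant, here $\mu\le L_g$. This is automatic for a non-constant function. The following lemma is proved in Appendix~\ref{appA}.

\begin{lemma}[Quadratic growth]\label{qg}
Let a differentiable function $f$ on a Euclidean space satisfy Assumption~\ref{pl}. Then for every $x$ there is a minimizer $x^*$ with
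\[
\|x-x^*\|\le\sqrt{\tfrac2\mu\big(f(x)-f^*\big)}\le\tfrac1\mu\|\nabla f(x)\|.
\]
\end{lemma}

The map $\nabla F$ is $L_l$-Lipschitz. The restriction of $F$ to $\C$ has gradient $\overline{\nabla F(\oX)}$, all of whose rows equal $\nabla f(\overline x)$. Hence this restriction is $L_g$-smooth and satisfies the PL-condition with the same $\mu$.

\subsection{Inexact gradient oracle}

Let $\delta,\sigma\ge0$. A $(\delta,\sigma^2)$-biased oracle draws a fresh independent sample $\xi$ at each call and returns $\widetilde\nabla F(\X)$ with
\[
\|\E_\xi\widetilde\nabla F(\X)-\nabla F(\X)\|\le\delta,\qquad
\E_\xi\|\widetilde\nabla F(\X)-\E_\xi\widetilde\nabla F(\X)\|^2\le\sigma^2 .
\]
We use only the following consequence, which also holds at a random query point:
\begin{equation}\label{oracle}
\rms{\widetilde\nabla F(\X)-\nabla F(\X)}\le\eta:=\sqrt{\delta^2+\sigma^2}.
\end{equation}

\subsection{Consensus procedure}

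Communication round $t$ multiplies the current matrix by a mixing matrix $\W^t$, whose off-diagonal entries vanish outside the edges present at time $t$.

\begin{assumption}\label{mix}
All rows and columns of each $\W^t$ sum to $1$. There are an integer $\tau\ge1$ and $\lambda\in(0,1)$ such that $\|\W^{t+\tau-1}\cdots\W^t\X-\oX\|\le(1-\lambda)\|\X^\perp\|$ for all $t$ and $\X$.
\end{assumption}

Let $\Cons(\Z,T)$ be the result of applying the next $T$ rounds to $\Z$. For $D\ge\delta'>0$, take
\begin{equation}\label{T}
T=\tau\Big\lceil\frac1{2\lambda}\log\frac D{\delta'}\Big\rceil .
\end{equation}
Since $1-\lambda\le e^{-\lambda}$, the matrix $\X_+=\Cons(\Z,T)$ satisfies
\begin{equation}\label{cons}
\oX_+=\overline{\Z},\qquad \|\X_+^\perp\|\le\sqrt{\delta'/D}\,\|\Z^\perp\|.
\end{equation}

\section{Algorithm for PL-minimization problem}

The method \cite[Algorithm~2]{kasg} starts at $\X^0\in\C$ and iterates
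\begin{equation}\label{alg}
\X^{k+1}=\Cons\big(\X^k-\gamma\widetilde\nabla F(\X^k),\,T\big),\qquad\gamma=1/L_g .
\end{equation}
Let $\mathcal S$ be the set of minimizers of $F$ on $\C$, and define
\[
\rho(\X)=\sqrt{\tfrac2\mu\big(F(\oX)-F^*\big)},\qquad
\zeta=\sup_{\X^*\in\mathcal S}\|\nabla F(\X^*)\|,\qquad
H=\Big(\frac1n\sum_{i=1}^nL_i^2-\mu^2\Big)^{1/2}.
\]
The number $\zeta$ stands for the term $\|\nabla F(\oX^*)\|$ of \cite{kasg}, where $\oX^*$ is the minimizer nearest to the current point. We take $\zeta$ finite for now; Remark~\ref{infinite} covers the other case. Given $\delta'>0$, $\Delta\ge0$ and $R\ge\Delta/\mu$, let $D$ be any number with
\begin{equation}\label{D}
\sqrt D\ \ge\ \sqrt{\delta'}+\gamma(\Delta+\zeta+HR).
\end{equation}

\begin{lemma}[Invariance]\label{step}
Let Assumptions~\ref{smooth}--\ref{mix} hold, and let $T$ be given by \eqref{T} and \eqref{D}. Suppose that random matrices $\X$ and $\V$ satisfy $\rms{\V-\nabla F(\oX)}\le\Delta$ and
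\begin{equation}\label{inv}
\rms{\X^\perp}\le\sqrt{\delta'},\qquad\rms{\rho(\X)}\le R .
\end{equation}
Then $\X_+=\Cons(\X-\gamma\V,T)$ also satisfies \eqref{inv}, and
\begin{equation}\label{rec}
\E\rho(\X_+)^2\le(1-\gamma\mu)\,\E\rho(\X)^2+\gamma\mu\,(\Delta/\mu)^2 .
\end{equation}
The function $F$ may itself be random, provided that $L_i$, $\mu$ and $\zeta$ are not.
\end{lemma}

\begin{proof}
Fix a realization. Put $\Z=\X-\gamma\V$, $\U=\V-\nabla F(\oX)$, $\G=\overline{\nabla F(\oX)}$ and $\rho=\rho(\X)$. The PL-condition reads $\|\G\|\ge\mu\rho$.

\emph{Along $\C$.} We have $\oX_+=\oX-\gamma(\G+\overline{\U})$, so smoothness gives
\begin{equation}\label{descent}
F(\oX_+)-F(\oX)\le-\gamma\langle\G,\G+\overline{\U}\rangle+\tfrac\gamma2\|\G+\overline{\U}\|^2
=\tfrac\gamma2\big(\|\overline{\U}\|^2-\|\G\|^2\big)\le\tfrac\gamma2\big(\|\U\|^2-\mu^2\rho^2\big).
\end{equation}
Multiplying by $2/\mu$ and taking expectations gives \eqref{rec}. Its right side is a convex combination of two numbers that are at most $R^2$.

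\emph{Across $\C$.} By Lemma~\ref{qg}, some $\X^*\in\mathcal S$ has $\|\oX-\X^*\|\le\rho$. Let $\A=\nabla F(\oX)-\nabla F(\X^*)$. Row $i$ of $\A$ has norm at most $L_i\rho/\sqrt n$, and $\overline{\A}=\G$. Thus $\|\A^\perp\|^2=\|\A\|^2-\|\G\|^2\le H^2\rho^2$. Since $\V=\U+\nabla F(\X^*)+\A$,
\[
\|\Z^\perp\|\le\|\X^\perp\|+\gamma\big(\|\U\|+\zeta+H\rho\big).
\]
The triangle inequality for $\rms{\cdot}$ gives $\rms{\Z^\perp}\le\sqrt D$, and \eqref{cons} gives $\rms{\X_+^\perp}\le\sqrt{\delta'}$.
\end{proof}

By \eqref{rec}, any $N$ consecutive steps of this kind yield
\begin{equation}\label{rate}
\E\big[F(\oX^N)-F^*\big]\le e^{-\gamma\mu N}\,\E\big[F(\oX^0)-F^*\big]+\frac{\Delta^2}{2\mu}.
\end{equation}
In the theorems below, a negative iteration count is read as zero.

\begin{theorem}\label{main}
Let Assumptions~\ref{smooth}--\ref{mix} hold and let the oracle be $(\delta,\sigma^2)$-biased. Given $\varepsilon,\delta'>0$, put
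\[
\Delta=\sqrt{\delta^2+\sigma^2}+L_l\sqrt{\delta'},\qquad R=\max\{\rho(\X^0),\Delta/\mu\},\qquad
N=\Big\lceil\frac{L_g}\mu\log\frac{f(\overline x^0)-f^*}\varepsilon\Big\rceil,
\]
and take $T$ from \eqref{T} and \eqref{D}. Then, after $N$ gradient computations per node and $NT$ communication rounds, method \eqref{alg} satisfies
\[
\E f(\overline x^N)-f^*\le\varepsilon+\frac{\Delta^2}{2\mu n},\qquad\E\|\X^N-\oX^N\|^2\le\delta'.
\]
For $\sigma=0$ we have $\Delta=\delta+L_l\sqrt{\delta'}$, and both bounds hold without expectations.
\end{theorem}

\begin{proof}
The point $\X^0$ satisfies \eqref{inv}. If $\X^k$ does, then by \eqref{oracle}
\[
\rms{\widetilde\nabla F(\X^k)-\nabla F(\oX^k)}\le\eta+L_l\rms{(\X^k)^\perp}\le\Delta,
\]
so $\X^{k+1}$ does too, by Lemma~\ref{step}. Hence \eqref{inv} and \eqref{rate} hold for $\X^N$, and it remains to divide \eqref{rate} by $n$. For $\sigma=0$ the iterates are not random.
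\end{proof}

\begin{remark}[Comparison with the original statements]\label{compare}
For $\sigma=0$, the quantities $\gamma$, $\Delta$, $N$, the formula \eqref{T} and both conclusions are exactly those of \cite[Theorem~3.1]{kasg}. In our notation, the constant printed there is
\begin{equation}\label{D0}
\sqrt{D_0}=\sqrt{\delta'}+\gamma(\Delta+\zeta)+\Delta/\mu+\sqrt{1-\gamma\mu}\,\rho(\X^0).
\end{equation}
Formula \eqref{D} replaces the last two terms by $\gamma HR$. The cost is small. Indeed, $\gamma H\le\sqrt n$, so for $\mu\le L_g/2$ the value $D=2nD_0$ satisfies \eqref{D}. This adds at most $\tau\lceil\log(2n)/(2\lambda)\rceil$ to $T$.

For general $\sigma$, we have $\Delta^2\le2(\delta^2+\sigma^2+L_l^2\delta')$, while \cite[Theorem~3.4]{kasg} has the factor $18$. Also, $D=2\delta'+6\gamma^2(\Delta^2+\zeta^2)+6\gamma^2H^2R^2$ satisfies \eqref{D}. This is the formula of that theorem after the same correction.
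\end{remark}

\begin{remark}[A case where the printed constants are valid]
Let the $f_i$ be convex. Summing the standard inequalities
\[
\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L_l\big(f_i(x)-f_i(x^*)-\langle\nabla f_i(x^*),x-x^*\rangle\big)
\]
gives $\|\A\|^2\le L_l\mu\rho^2$ in Lemma~\ref{step}, and shows that $\nabla F$ is constant on $\mathcal S$. So one may take $H^2=\mu(L_l-\mu)$. If this is at most $L_g(L_g-\mu)$, then $\gamma H\le\sqrt{1-\gamma\mu}$, and Theorems~3.1 and~3.4 of \cite{kasg} follow exactly as printed.
\end{remark}

\begin{remark}[The case $\zeta=\infty$]\label{infinite}
The sum $\zeta+HR$ is used only to bound $\rms{\nabla F(\oX)^\perp}$. Since $\|\G\|\le L_g\rho$, each step moves $\oX$ by at most $R+\gamma\Delta\le2R$ in the norm $\rms{\cdot}$. The same induction therefore proves Theorem~\ref{main} with $\|\nabla F(\X^0)\|+2NL_lR$ in place of $\zeta+HR$. Example~\ref{ex2} shows that $D$ must in general depend on $N$ in this case.
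\end{remark}

\section{Algorithm for saddle-point problems: PL--PL case}

For problem \eqref{sp} we use the hypotheses of \cite[Section~4]{kasg}. Let $f_i(x)=\max_y\phi_i(x,y)$, and define $f$ and $F$ from these functions as before.

\begin{assumption}\label{spa}
\begin{enumerate}
\item[(a)] For $a\in\{x,y\}$ and every $i$,
\[
\|\nabla_a\phi_i(x,y)-\nabla_a\phi_i(x',y')\|\le L_{ax,i}\|x-x'\|+L_{ay,i}\|y-y'\|.
\]
\item[(b)] All functions $\phi(\cdot,y)$ and $-\phi(x,\cdot)$ satisfy Assumption~\ref{pl}, with constants $\mu_x$ and $\mu_y$ respectively.
\item[(c)] For every $x$, the functions $\phi_i(x,\cdot)$ have a common maximizer. The functions $f_i$ have a common minimizer.
\end{enumerate}
\end{assumption}

The subscripts $l$ and $g$ again denote the maximum and the mean over $i$. Then (a) holds for $\Phi$ with the constants $L_{ab,l}$. Part (c) restates conditions (23) and (24) of \cite{kasg}. It implies that every maximizer of $\phi(x,\cdot)$ maximizes each $\phi_i(x,\cdot)$, and that every minimizer of $f=\max_y\phi(\cdot,y)$ minimizes each $f_i$. So $\zeta=0$ for both the inner and the outer problem. The next lemma is proved in Appendix~\ref{appB}.

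\begin{lemma}\label{danskin}
Under Assumption~\ref{spa}, $\nabla f_i(x)=\nabla_x\phi_i(x,y)$ for every maximizer $y$ of $\phi(x,\cdot)$. Moreover, Assumptions~\ref{smooth} and~\ref{pl} hold with $L_i=L_{xx,i}+L_{xy,i}L_{yx,g}/\mu_y$ and $\mu=\mu_x$.
\end{lemma}

Put $L_x=L_{xx,g}+L_{xy,g}L_{yx,g}/\mu_y$, $\gamma_x=1/L_x$ and $\gamma_y=1/L_{yy,g}$. Multi-step Gradient Descent Ascent \cite[Algorithm~3]{kasg} is started at matrices $\X^0,\Y^0$ with equal rows. Its $k$-th iteration begins with an inner loop of $N_y$ steps
\[
\Y\leftarrow\Cons\big(\Y+\gamma_y\widetilde\nabla_{\Y}\Phi(\X^k,\Y),\,T_y\big),
\]
which lead from $\Y^k$ to $\Y^{k+1}$. It ends with the outer step
\[
\X^{k+1}=\Cons\big(\X^k-\gamma_x\widetilde\nabla_{\X}\Phi(\X^k,\Y^{k+1}),\,T_x\big).
\]

Given $\varepsilon_x,\varepsilon_y,\delta'_x,\delta'_y>0$, define
\begin{gather*}
\Delta_y=\eta+L_{yy,l}\sqrt{\delta'_y}+L_{yx,l}\sqrt{\delta'_x},\qquad
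S=\sqrt{2\varepsilon_y/\mu_y+\Delta_y^2/\mu_y^2},\\
\Delta_x=\eta+L_{xx,l}\sqrt{\delta'_x}+L_{xy,l}\Big(\sqrt{\delta'_y}+S\Big).
\end{gather*}
As in \cite{kasg}, the parameters of an inner loop depend on its initial gap. Let $\Gamma_k$ be any upper bound for $\E[F(\oX^k)-\Phi(\oX^k,\oY^k)]$; a common bound for all $k$ is allowed. This expectation is finite by (a) and (b), since the iterates have finite second moments. Take $T_x$ and $T_y$ from \eqref{T} and \eqref{D}, with $\zeta=0$ and the following data:
\[
\begin{array}{c|ccccc}
&L_i&\mu&\delta'&\Delta&R\\\hline
T_x&L_i\text{ of Lemma~\ref{danskin}}&\mu_x&\delta'_x&\Delta_x&\max\{\rho(\X^0),\Delta_x/\mu_x\}\\
T_y&L_{yy,i}&\mu_y&\delta'_y&\Delta_y&\max\{\sqrt{2\Gamma_k/\mu_y},\Delta_y/\mu_y\}
\end{array}
\]

\begin{theorem}\label{mainsp}
Let Assumptions~\ref{mix} and~\ref{spa} hold, let both partial gradient oracles be $(\delta,\sigma^2)$-biased, and put
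\[
N_x=\Big\lceil\frac{L_x}{\mu_x}\log\frac{F(\X^0)-F^*}{\varepsilon_x}\Big\rceil,\qquad
N_y=\Big\lceil\frac{L_{yy,g}}{\mu_y}\log\frac{\Gamma_k}{\varepsilon_y}\Big\rceil .
\]
Then for every $k$ we have $\E\|(\X^k)^\perp\|^2\le\delta'_x$ and $\E\|(\Y^k)^\perp\|^2\le\delta'_y$, and
\[
\E f(\overline x^{N_x})-f^*\le\frac{\varepsilon_x}n+\frac{\Delta_x^2}{2\mu_xn},\qquad
\E\Big[\max_y\phi(\overline x^k,y)-\phi(\overline x^k,\overline y^{k+1})\Big]\le\frac{\varepsilon_y}n+\frac{\Delta_y^2}{2\mu_yn}.
\]
For $\sigma=0$ these bounds hold without expectations.
\end{theorem}

\begin{proof}
We show by induction that $\X^k$ satisfies \eqref{inv} with the outer data and that $\rms{(\Y^k)^\perp}\le\sqrt{\delta'_y}$. Both hold for $k=0$.

The inner loop minimizes the random function $-\Phi(\oX^k,\cdot)$. Let $\rho_y$ be the corresponding $\rho$. By the choice of $\Gamma_k$, the point $\Y^k$ satisfies \eqref{inv} with the inner data. At any inner iterate $\Y$ that satisfies it,
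\[
\rms{\widetilde\nabla_{\Y}\Phi(\X^k,\Y)-\nabla_{\Y}\Phi(\oX^k,\oY)}\le\eta+L_{yy,l}\rms{\Y^\perp}+L_{yx,l}\rms{(\X^k)^\perp}\le\Delta_y .
\]
So Lemma~\ref{step} applies to every inner step. Together with \eqref{rate}, it gives $\rms{(\Y^{k+1})^\perp}\le\sqrt{\delta'_y}$ and $\rms{\rho_y(\Y^{k+1})}\le S$. The latter is the claimed bound on the inner gap.

By Lemma~\ref{qg}, $\Phi(\oX^k,\cdot)$ has a maximizer $\Y^*$ with equal rows within distance $\rho_y(\Y^{k+1})$ of $\oY^{k+1}$. By Lemma~\ref{danskin}, $\nabla F(\oX^k)=\nabla_{\X}\Phi(\oX^k,\Y^*)$. Hence, for every realization,
\[
\|\nabla_{\X}\Phi(\X^k,\Y^{k+1})-\nabla F(\oX^k)\|\le L_{xx,l}\|(\X^k)^\perp\|+L_{xy,l}\big(\|(\Y^{k+1})^\perp\|+\rho_y(\Y^{k+1})\big).
\]
With \eqref{oracle}, the outer direction is thus within $\Delta_x$ of $\nabla F(\oX^k)$ in the norm $\rms{\cdot}$. Lemma~\ref{step} now applies to the outer step and completes the induction. The bound on $f$ is \eqref{rate} divided by $n$.
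\end{proof}

\begin{remark}
Theorem~\ref{mainsp} corrects Theorems~4.2 and~4.5 of \cite{kasg} in three places besides $D$. First, $L_x$ contains the factor $L_{yx,g}$ (Example~\ref{ex3}). Second, $S$ is the distance bound given by Lemma~\ref{qg}. Both original statements divide its term $\Delta_y/\mu_y$ by $\sqrt n$ (Example~\ref{ex4}), and Theorem~4.2 also has a factor $1/2$. Third, the inner guarantee refers to the point at which the inner loop was run. To have it at $\overline x^{N_x}$, one ends the method with an inner loop.
\end{remark}

\section{Examples}

The examples below are not used in the proofs; they explain the changed constants. In all of them $\W^t\X=\oX+(1-\lambda)\X^\perp$, so $\tau=1$. Gradients are exact in Examples~\ref{ex1}--\ref{ex3}, which is admissible for all $\delta$ and $\sigma$.

\begin{example}[The constant $D$]\label{ex1}
Let $d=1$ and $f_i(x)=a_ix^2/2$, where the $a_i$ are nonzero and have mean $\mu>0$. Then $L_i=|a_i|$, $\zeta=0$ and $H^2=\frac1n\sum_i(a_i-\mu)^2$. For $\varepsilon=e^{-\gamma\mu}f(\overline x^0)$ we have $N=1$ and
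\[
\|(\X^1)^\perp\|=(1-\lambda)^T\,\gamma H\rho(\X^0).
\]
Take $(a_1,a_2)=(1,3)$, so that $\mu=L_g=2$ and $H=1$. Then \eqref{D0} does not depend on $\overline x^0$, and neither does the constant of \cite[Theorem~3.4]{kasg}. Both printed theorems therefore fail for large $\overline x^0$. For instance, $\delta=0$, $\delta'=1$, $\lambda=1/2$ and $\overline x^0=12$ give $D_0=16$, $T=3$ and $\X^1=(3/4,-3/4)^\top$, so $\|(\X^1)^\perp\|^2=9/8>\delta'$.

For general $a_i$, suppose that $D$ is defined by equality in \eqref{D} with some $H'\in[0,H)$ in place of $H$. Then $\sqrt D<\gamma H\rho(\X^0)$ for large $\overline x^0$. Since $(1-\lambda)^T\to\sqrt{\delta'/D}$ as $\lambda\to0$, the conclusion fails for small $\lambda$. Thus $H$ cannot be decreased.
\end{example}

\begin{example}[Infinite $\zeta$]\label{ex2}
Let $f_1(u,v)=(u^2+v^2)/2$, $f_2(u,v)=(u^2-v^2)/2$ and $\overline x^0=(1,1)$, so that $\mu=L_g=1$. With $q=(1-\lambda)^T$, an iteration maps the second coordinates $(v_1,v_2)$ to $((1-q)v_2,(1+q)v_2)$. Hence $\|(\X^N)^\perp\|=\sqrt2\,q(1+q)^{N-1}$, which is unbounded in $N$ for every fixed $T$. In particular, $\zeta$ cannot be replaced by the gradient norm at one fixed minimizer.
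\end{example}

\begin{example}[The constant $L_x$]\label{ex3}
Let $\phi_i=x^2/2+3xy-y^2/2$ for all $i$. Every inner step gives $y=3x$. The printed value $L_{xx,g}+L_{xy,g}/\mu_y=4$ makes the outer step $x\mapsto x-10x/4=-3x/2$, which diverges for $x\ne0$.
\end{example}

\begin{example}[The constant $\Delta_x$]\label{ex4}
Let $m=n^{-1/2}$ and $\phi_i=x^2/(2m)+xy-my^2/2$ for all $i$, and start at $(1,0)$. Then $\mu_x=1/m$, $\mu_y=m$, $L_x=2/m$ and $f(x)=x^2/m$. Let the oracle add $\beta=\delta/\sqrt n>0$ to the $y$-gradient at each node. Every inner step gives $y=(x+\beta)/m$, and the outer step then gives $x=-\beta/2$. So $f-f^*=\delta^2/(4mn)$ after every iteration. As $\varepsilon_x,\varepsilon_y,\delta'_x,\delta'_y,\sigma\to0$, both printed bounds have limits at most $133\,m\delta^2/(2n)$, which is smaller for $n>266$.
\end{example}

\section{Conclusion}

We showed that an inexact gradient step followed by enough averaging preserves two mean-square bounds, one on the consensus error and one on the function gap. The proof uses only the second moment of the gradient error. For this reason the same lemma covers deterministic and random oracles, the minimization method and both loops of the saddle-point method. It gives the four convergence theorems of \cite{kasg}, with the corrections described above.

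\begin{thebibliography}{99}

\bibitem{stich} A. Ajalloeian and S. U. Stich, \emph{On the convergence of SGD with biased gradients}, arXiv:2008.00051.

\bibitem{bai} Y. Bai, Y. Liu and L. Luo, \emph{On the complexity of finite-sum smooth optimization under the Polyak-{\L}ojasiewicz condition}, arXiv:2402.02569.

\bibitem{berahas} A. S. Berahas, R. Bollapragada, N. S. Keskar and E. Wei, \emph{Balancing communication and computation in distributed optimization}, arXiv:1709.02999.

\bibitem{dil} D. Drusvyatskiy, A. D. Ioffe and A. S. Lewis, \emph{Curves of descent}, arXiv:1212.1231.

\bibitem{hashemi} A. Hashemi, A. Acharya, R. Das, H. Vikalo, S. Sanghavi and I. Dhillon, \emph{On the benefits of multiple gossip steps in communication-constrained decentralized optimization}, arXiv:2011.10643.

\bibitem{karimi} H. Karimi, J. Nutini and M. Schmidt, \emph{Linear convergence of gradient and proximal-gradient methods under the Polyak-{\L}ojasiewicz condition}, ECML PKDD, 2016.

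\bibitem{kasg} I. Kuruzov, M. Alkousa, F. Stonyakin and A. Gasnikov, \emph{Gradient-type methods for decentralized optimization problems with Polyak-{\L}ojasiewicz condition over time-varying networks}, arXiv:2210.03810.

\bibitem{nouiehed} M. Nouiehed, M. Sanjabi, T. Huang, J. D. Lee and M. Razaviyayn, \emph{Solving a class of non-convex min-max games using iterative first order methods}, NeurIPS, 2019.

\bibitem{polyak} B. T. Polyak, \emph{Gradient methods for minimizing functionals}, Zh. Vychisl. Mat. Mat. Fiz. 3 (1963), 643--653.

\bibitem{rogozin} A. Rogozin, V. Lukoshkin, A. Gasnikov, D. Kovalev and E. Shulgin, \emph{Towards accelerated rates for distributed optimization over time-varying networks}, arXiv:2009.11069.

\bibitem{skp} F. Stonyakin, I. Kuruzov and B. Polyak, \emph{Stopping rules for gradient methods for non-convex problems with additive noise in gradient}, arXiv:2205.07544.

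\bibitem{xin} R. Xin, U. A. Khan and S. Kar, \emph{An improved convergence analysis for decentralized online stochastic non-convex optimization}, arXiv:2008.04195.

\bibitem{yang} J. Yang, N. Kiyavash and N. He, \emph{Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems}, NeurIPS, 2020.

\bibitem{yuan} K. Yuan, X. Huang, Y. Chen, X. Zhang, Y. Zhang and P. Pan, \emph{Revisiting optimal convergence rate for smooth and non-convex stochastic decentralized optimization}, arXiv:2210.07863.

\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{qg}}\label{appA}

The second inequality is the PL-condition. For the first, let $u=\sqrt{2(f-f^*)/\mu}$. Wherever $u>0$, we have $\|\nabla u\|=\|\nabla f\|/(\mu u)\ge1$. For $c\in(0,1)$, the continuous coercive function $z\mapsto u(z)+c\|z-x\|$ attains its minimum at some $z$. If $u(z)>0$, a move along $-\nabla u(z)$ lowers the first term at rate at least $1$ and raises the second at rate at most $c$, which is impossible. So $u(z)=0$, and comparison with the point $x$ gives $c\|z-x\|\le u(x)$. The set of minimizers of $f$ is therefore nonempty, and it is closed. Its point nearest to $x$ lies within $u(x)/c$ for every $c<1$, hence within $u(x)$. \qed

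\section{Proof of Lemma~\ref{danskin}}\label{appB}

Let $y$ maximize $\phi(x,\cdot)$, so that $\nabla_y\phi(x,y)=0$. For any $x'$, Lemma~\ref{qg} gives a maximizer $y'$ of $\phi(x',\cdot)$ with
\begin{equation}\label{ylip}
\|y'-y\|\le\frac{\|\nabla_y\phi(x',y)\|}{\mu_y}\le\frac{L_{yx,g}}{\mu_y}\|x'-x\|.
\end{equation}
The points $y$ and $y'$ also maximize $\phi_i(x,\cdot)$ and $\phi_i(x',\cdot)$, so
\[
\phi_i(x',y)-\phi_i(x,y)\le f_i(x')-f_i(x)\le\phi_i(x',y')-\phi_i(x,y').
\]
By Assumption~\ref{spa}(a) and \eqref{ylip}, both outer expressions equal $\langle\nabla_x\phi_i(x,y),x'-x\rangle+O(\|x'-x\|^2)$. Hence $\nabla f_i(x)=\nabla_x\phi_i(x,y)$. The same formula at $(x',y')$, together with \eqref{ylip}, shows that $\nabla f_i$ is $L_i$-Lipschitz. Finally, $f\ge\phi(\cdot,y)$ gives $f^*\ge\inf\phi(\cdot,y)>-\infty$, and therefore
\[
\|\nabla f(x)\|^2=\|\nabla_x\phi(x,y)\|^2\ge2\mu_x\big(\phi(x,y)-\inf\phi(\cdot,y)\big)\ge2\mu_x\big(f(x)-f^*\big).
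\]
This is Assumption~\ref{pl} with $\mu=\mu_x$. \qed

\end{document}
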